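# The minimax risk of classifying Cox point patterns of any size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study supervised classification of Cox processes whose random intensity has an unknown law. The points lie in $[0,1]^d$ or in a compact Ahlfors $d$-regular metric space. The intensity is a size, stochastically bounded by a variable $N\ge1$, times a shape in the unit $\beta$-Hölder ball ($\beta\le1$ in the metric case). For every sample size $n$ and every law of $N$, we bound the minimax excess risk above and below by constant multiples of
$$\mathbb E\min\{1,\;e^{cN^{a}}n^{-\beta/(2\beta+d)}\},$$
with two values of the constant $c>0$. The exponent is $a=d/(\beta+d)$ if the shapes may vanish, and $a=d/(2\beta+d)$ if they are bounded below by a fixed $\delta\in(0,1/4]$. Thus patterns of size $N$ require $\exp(\Theta(N^a))$ training examples, and a polynomial rate is possible exactly when $N^a$ has an exponential moment. One rule, which needs no knowledge of $N$ or $\delta$ but is not computationally efficient, attains all the upper bounds. If $\beta\le2$ or $d\le2$, it also has rate $n^{-\beta/(2\beta+d)}$ for Gibbs processes with sufficiently smooth potentials and positive definite interaction.

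## 1. Introduction

In many applications each observation is a whole pattern of points: the activation foci reported by a neuroimaging study, the spikes of a neuron during a trial, or the crimes recorded in a city during a week. Cholaquidis, Forzani, Llop and Moreno (2017) studied the classification of such patterns in a metric space. For Poisson populations they established the consistency of a plug-in Bayes rule and of $k$-nearest neighbor rules, and their simulations suggested that both tolerate departures from the Poisson model. A basic departure is that the intensity changes from one replicate to the next. This leads to Cox processes (Møller and Waagepetersen, 2004), which are used in neuroimaging by Kang et al. (2014). Related work treats deterministic intensities (Pawlak et al., 2023), Cox processes driven by an observed covariate (Biau et al., 2015), and the consistency of nearest neighbor rules in metric spaces (Cérou and Guyader, 2006; Pestov, 2025). None of it says how many training patterns are needed once the Poisson assumption is dropped. The question matters most for large patterns. The crime data of Cholaquidis et al., for instance, have about 500 points per pattern and 84 training patterns per class.

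This paper answers the question for Hölder intensities on cubes and on Ahlfors regular metric spaces, with no model for the law of the intensity. Theorem 2 gives a two-sided formula for the minimax excess risk, with constants that depend neither on the sample size nor on the law of the pattern size. For patterns of size $N$, Poisson populations can be learned from a number of examples polynomial in $N$. Cox populations require $\exp(\Theta(N^a))$ examples, where $a<1$ depends on whether the intensities may vanish. This cost multiplies the usual cost of accuracy, with no logarithmic loss. When the size is random, the same exponent $a$ separates the tails that allow polynomial rates from those that do not. We know of no earlier result that identifies these exponents or this transition.

The closest results concern other mixture models. Vandermeulen and Ledent (2021) and Chhor et al. (2024) obtain one-dimensional rates, up to logarithms, for finite mixtures of product densities with a fixed number of factors. Delaigle and Meister (2021) use a chaos expansion to obtain polynomial rates for infinite-dimensional Gaussian mixtures with bounded signals and rapidly decaying spectrum. We also use a chaos expansion, and we describe a mixture by its moment tensors, as Doss et al. (2023) do for finite Gaussian mixtures. Here the number of factors, the number of components and the signal are all unbounded. The principle that the complexity of a family of mixtures is governed by the number of distinguishable components goes back to Han and Verdú (1993).

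Section 2 fixes the setting and Section 3 states the main results. Section 4 presents the entropy bound behind them, and Section 5 applies it to Gibbs processes. The proofs are collected in the Appendix.

## 2. Definitions and preliminary results

### 2.1 The space

We work in either of two settings.

* **(S1)** $S=[0,1]^d$ with the Euclidean distance $\rho$ and Lebesgue measure $\nu$, and $\beta>0$.
* **(S2)** $(S,\rho)$ is a compact metric space of positive diameter, $0<\beta\le1$, and $\nu$ is a probability measure such that, for some $d>0$, $cr^d\le\nu(B(\xi,r))\le Cr^d$ for all $\xi\in S$ and $0<r\le\operatorname{diam}S$.

Write $\beta=m+\alpha$ with $m$ an integer and $0<\alpha\le1$. For a complex continuous function $f$, let $\|f\|_\beta\in[0,\infty]$ be the sum of the supremum norms of its derivatives of order at most $m$ and the $\alpha$-Hölder constants of those of order $m$. This norm is lower semicontinuous on $C(S)$, and $\|fg\|_\beta\le C\|f\|_\beta\|g\|_\beta$. Put
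$$s=\beta/d,\qquad \epsilon_n=n^{-s/(1+2s)}=n^{-\beta/(2\beta+d)}.$$
The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $(S,\rho,\nu)$, on $\beta$, and on the parameters $M$ and $\delta$ introduced below.

**Lemma 1.**

(a) *There are nested spaces $E_0\subset E_1\subset\cdots$ of bounded Borel functions such that $\dim E_j\le C2^j$ and $\inf_{g\in E_j}\|f-g\|_\infty\le C2^{-sj}\|f\|_\beta$ for all $f$.*

(b) *For $H=2^h$, $h\ge0$, the set $\{\|f\|_\beta\le1\}$ is covered by at most $e^{CH}$ supremum norm balls of radius $CH^{-s}$.*

(c) *For each open ball $B\subset S$ there is $c_B>0$ with the following property. For every $k\ge1$ there are functions $\varphi_1,\dots,\varphi_k$, vanishing outside pairwise disjoint Borel subsets of $B$, such that*
$$0\le\varphi_i\le k^{-s},\qquad\int\varphi_i^2\,d\nu=c_Bk^{-1-2s},\qquad\Big\|\sum_i t_i\varphi_i\Big\|_\beta\le\max_i|t_i|.$$

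### 2.2 Poisson and Cox processes

Let $S^\infty$ be the space of finite subsets of $S$, with the $\sigma$-algebra generated by the counts of Borel sets. Let $P_\lambda$ be the law of the Poisson process with mean measure $\lambda\,d\nu$. A Poisson process $X$ with finite mean measure $\mu$ satisfies
$$\mathbb E\prod_{\xi\in X}f(\xi)=\exp\int(f-1)\,d\mu\tag{1}$$
for every bounded complex $f$ (see Last and Penrose, 2017). We use three consequences of (1).

First, for bounded complex $\lambda$, the function
$$p_\lambda(x)=\exp\Big(1-\int|\lambda|\,d\nu\Big)\prod_{\xi\in x}\lambda(\xi)$$
has norm one in $L^1(P_1)$, and $|p_\lambda|=dP_{|\lambda|}/dP_1$. The map $\lambda\mapsto p_\lambda$ is continuous from $C(S)$ to $L^1(P_1)$.

Second, for bounded complex $u$ and $v$, the functions $\ell_u(x)=e^{-\int u\,d\mu}\prod_{\xi\in x}(1+u(\xi))$ satisfy
$$\mathbb E\,\ell_u(X)\overline{\ell_v(X)}=\exp\langle u,v\rangle_{L^2(\mu)}.\tag{2}$$

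Third, for $\lambda,\lambda'\ge0$ the Hellinger affinity is
$$\int\sqrt{dP_\lambda\,dP_{\lambda'}}=\exp\Big(-\frac12\int(\sqrt\lambda-\sqrt{\lambda'})^2d\nu\Big).\tag{3}$$

### 2.3 Classification

Let $(X,Y)$ take values in $S^\infty\times\{0,\dots,M\}$, with $M\ge1$. The error of a classifier $g$ is $L(g)=\mathbb P(g(X)\ne Y)$, and $L^*=\inf_gL(g)$. A rule $g_n$ is a classifier built from $n$ independent copies of $(X,Y)$. Its **excess risk** is $\mathbb EL(g_n)-L^*$.

We speak of **Cox populations** when there is a random nonnegative continuous function $\Lambda$ such that $X$ has law $P_\Lambda$ given $(Y,\Lambda)$. The intensity $\Lambda$ is never observed, and the joint law of $(Y,\Lambda)$ is arbitrary. It will be useful to allow complex intensities as well.

**Definition 1.** Suppose that $\mathbb P(X\in\cdot\,,Y=j)$ has density $q_j$ with respect to $P_1$. A measure $\pi$ on the complex space $C(S)$ **represents** $(X,Y)$ if $\pi=\pi_0+\dots+\pi_M$ for finite positive Borel measures $\pi_j$ with $q_j=\int p_\lambda\,d\pi_j(\lambda)$.

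Cox populations are represented by the law of $\Lambda$.

## 3. Main results

### 3.1 One rule for all Cox populations

**Definition 2.** The **complexity** of $\lambda\in C(S)$ is
$$\kappa(\lambda)=\min\Big\{\|\lambda\|_\beta^{\,d/(\beta+d)},\ \Big(\frac{\|\lambda\|_\beta^2}{\min_S|\lambda|}\Big)^{d/(2\beta+d)}\Big\},$$
where the second term is infinite if $\lambda$ has a zero.

Write $\operatorname{aco}K$ for the set of finite combinations $\sum z_if_i$ with $f_i\in K$, $z_i\in\mathbb C$ and $\sum|z_i|\le1$. With $A$ the constant of Proposition 1 below, let $\mathcal K$ be the closure in $L^1(P_1)$ of
$$\operatorname{aco}\{e^{-A\kappa(\lambda)}p_\lambda:\ \|\lambda\|_\beta<\infty\}.$$
Cover $\mathcal K$ by as few closed balls of radius $\epsilon_n$ as possible, and fix Borel versions of their centers. Let $\mathcal G_n$ be the finite family of classifiers
$$x\mapsto\arg\max_{0\le j\le M}\operatorname{Re}f_j(x),\qquad f_0,\dots,f_M\text{ centers}.$$
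Our rule $\hat g_n$ is the member of $\mathcal G_n$ with the fewest training errors. All ties are broken in a fixed order. The rule depends only on $(S,\rho,\nu)$, $\beta$ and $M$.

**Theorem 1.** *Assume (S1) or (S2). If $\pi$ represents $(X,Y)$, then for every $n\ge1$,*
$$\mathbb EL(\hat g_n)-L^*\le C\int\min\{1,\ e^{A\kappa(\lambda)}\epsilon_n\}\,d\pi(\lambda).$$
*For Cox populations the right side is $C\,\mathbb E\min\{1,e^{A\kappa(\Lambda)}\epsilon_n\}$.*

**Remark 1.** The rule is therefore consistent whenever $\|\Lambda\|_\beta<\infty$ almost surely. Since $d/(\beta+d)<1$, its excess risk is $O(\epsilon_n)$ whenever $\mathbb Ee^{b\|\Lambda\|_\beta}<\infty$ for some $b>0$. This covers squares of Gaussian fields with $\beta$-Hölder paths. It also covers shot noise intensities $\int k(\cdot,z)\Gamma(dz)$ with $\sup_z\|k(\cdot,z)\|_\beta<\infty$, where the total mass of $\Gamma$ has a Poisson or gamma law (Wolpert and Ickstadt, 1998).

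### 3.2 The minimax risk

**Definition 3.** Let $N\ge1$ be a random variable and let $0\le\delta\le1/4$. The class $\mathcal C(N,\delta)$ consists of the Cox populations with $\Lambda=N'F$, where the size $N'>0$ and the shape $F$ satisfy
$$\mathbb P(N'\ge t)\le\mathbb P(N\ge t)\ \text{ for all }t,\qquad\|F\|_\beta\le1,\qquad F\ge\delta.$$
The variables $Y$, $N'$ and $F$ may depend on each other in any way. The minimax excess risk is
$$\mathcal R_n(N,\delta)=\inf_{g_n}\ \sup_{\mathcal C(N,\delta)}\big(\mathbb EL(g_n)-L^*\big).$$

Given $N'$, the expected number of points lies between $\delta N'$ and $N'$. From now on,
$$a=\frac d{\beta+d}\quad\text{if }\delta=0,\qquad\qquad a=\frac d{2\beta+d}\quad\text{if }\delta>0.$$

**Theorem 2.** *Assume (S1) or (S2), and fix $\delta\in[0,1/4]$. There are $c,C>0$ such that, for every $n\ge1$ and every random variable $N\ge1$,*
$$c\;\mathbb E\min\{1,e^{cN^a}\epsilon_n\}\ \le\ \mathcal R_n(N,\delta)\ \le\ C\;\mathbb E\min\{1,e^{CN^a}\epsilon_n\}.$$
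*The upper bound is attained by $\hat g_n$.*

The next two corollaries have the same assumptions. The first concerns large patterns.

**Corollary 1.** *Let $N\ge1$ be a constant, and let $n(N,\epsilon)$ be the least $n$ with $\mathcal R_n(N,\delta)\le\epsilon$. There is $\epsilon_0>0$, independent of $N$, such that for $0<\epsilon\le\epsilon_0$,*
$$c\,e^{cN^a}\epsilon^{-2-d/\beta}\le n(N,\epsilon)\le C\,e^{CN^a}\epsilon^{-2-d/\beta}.$$

For Lipschitz intensities in the plane, the cost of size is $\exp(\Theta(N^{1/2}))$ when the shapes are bounded below, and $\exp(\Theta(N^{2/3}))$ when they may vanish. The lower bound applies to every rule, including $k$-nearest neighbor rules with any distance between patterns.

**Remark 2.** For Poisson populations with $\|\lambda_j\|_\beta\le N$, a sample of size $C(N/\epsilon)^{2+d/\beta}$ suffices. Indeed, $\|p_\lambda-p_{\lambda'}\|_1\le2\|\lambda-\lambda'\|_\infty$ for $\lambda,\lambda'\ge0$. Discretize the intensities to accuracy $CN\epsilon_n$ by Lemma 1(b), and the class probabilities to accuracy $\epsilon_n$. By (5) and (6) in the Appendix, minimizing the training error over the resulting Bayes rules gives excess risk at most $CN\epsilon_n$. The factor $e^{cN^a}$ is thus the price of dropping the Poisson assumption.

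The second corollary describes the effect of the tail of the size.

**Corollary 2.** *Fix the law of $N$, write $\mathcal R_n=\mathcal R_n(N,\delta)$, and let $n\to\infty$.*

(i) *$\mathcal R_n=O(n^{-\eta})$ for some $\eta>0$ if and only if $\mathbb Ee^{bN^a}<\infty$ for some $b>0$.*

(ii) *With the constants of Theorem 2, $\mathcal R_n\asymp\epsilon_n$ if $\mathbb Ee^{CN^a}<\infty$, and $\mathcal R_n/\epsilon_n\to\infty$ if $\mathbb Ee^{cN^a}=\infty$.*

(iii) *If $\mathbb P(N\ge t)=e^{-t^\gamma}$ for large $t$, then $\mathcal R_n\asymp\epsilon_n$ when $\gamma>a$, and $\log(1/\mathcal R_n)\asymp(\log n)^{\gamma/a}$ when $0<\gamma<a$.*

(iv) *If $\mathbb P(N\ge t)\asymp t^{-p}$ with $p>0$, then $\mathcal R_n\asymp(\log n)^{-p/a}$.*

## 4. Why is a finite list of classifiers enough?

For a subset $K$ of a normed space, let $\mathcal E(\epsilon,K)$ be the logarithm of the least number of closed balls of radius $\epsilon$ that cover it. Put
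$$[K]_p=\sup_{\epsilon>0}\ \epsilon^p\,\mathcal E(\epsilon,K).$$
These quantities do not change under closure, and $[tK]_p=t^p[K]_p$.

The Hölder ball has entropy of order at most $\epsilon^{-1/s}$. A Cox law depends on a whole probability measure on such a ball, so one might expect a much larger entropy. In fact the same bound holds.

**Proposition 1.** *Assume (S1) or (S2). There is a constant $A$ such that $\mathcal E(\epsilon,\mathcal K)\le C\epsilon^{-1/s}$ in $L^1(P_1)$ for all $\epsilon>0$.*

To prove it, we split the intensities of complexity at most $H$ into $e^{CH}$ cells. In each cell we pass to likelihood ratios with respect to one reference intensity. Identity (2) then reduces the problem to a statement about Hilbert spaces.

**Proposition 2.** *Let $s>0$ and let $H\ge1$ be an integer. Let $V_0,V_1,\dots$ be orthogonal subspaces of a complex Hilbert space, with $\dim V_j\le H2^j$. Let $\mathcal U$ be a set of vectors $u=\sum_ju_j$ with $u_j\in V_j$ and $\|u_j\|^2\le H4^{-sj}$. Suppose that vectors $\ell_u$, $u\in\mathcal U$, of another Hilbert space satisfy $\langle\ell_u,\ell_v\rangle=e^{\langle u,v\rangle}$. Then*
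$$\big[\operatorname{aco}\{\ell_u:u\in\mathcal U\}\big]_{1/s}\le e^{CH},$$
*where $C$ depends only on $s$.*

The proof expands $\ell_u$ in tensor powers of the $u_j$. The symmetry of these tensors keeps the exponent linear in $H$. The small Gaussian width of the set of rank one tensors prevents any logarithmic loss in $\epsilon$.

## 5. Extension to Gibbs processes

Consider the Gibbs process whose density with respect to $P_1$ is proportional to $e^{-U}$, where
$$U(\{\xi_1,\dots,\xi_m\})=\sum_i\Phi(\xi_i)+\sum_{i<l}\psi(\xi_i,\xi_l).\tag{4}$$
A repulsive process of this kind is in general not a Cox process. If $\psi$ is positive definite, however, the classical sine-Gordon transformation (Siegert, 1960) writes its density as a mixture of the $p_\lambda$ with complex $\lambda$. The rule $\hat g_n$ then applies unchanged.

**Proposition 3.** *Assume (S1) or (S2), with $\beta\le2$ or $d\le2$. Suppose that each class is a Gibbs process of the form (4), with its own $\Phi$ and $\psi$. Suppose that $\|\Phi\|_\beta<\infty$ and that $\psi$ is the covariance of a real centered Gaussian field $Z$ with $\|Z\|_\beta<\infty$ almost surely. Then $\mathbb EL(\hat g_n)-L^*=O(\epsilon_n)$.*

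On the cube this includes the Gaussian core potentials $\psi(\xi,\zeta)=be^{-|\xi-\zeta|^2/r^2}$ for all $b,r>0$. It does not include the discontinuous Strauss potential.

## 6. Conclusions

For Cox populations with Hölder intensities on a cube or an Ahlfors regular space, the required sample size is a product of two factors. The cost of accuracy is $\epsilon^{-2-d/\beta}$, as when estimating a single intensity. The cost of pattern size is $\exp(\Theta(N^a))$, and it determines which tails allow polynomial rates. Two questions remain open. We have not found the best constant in the exponential. Also, $\hat g_n$ searches a list whose length grows faster than any power of $n$, and we do not know whether a polynomial time rule satisfies Theorem 1.

## Appendix

We use the following standard facts. For (F1) and (F2) see Vershynin (2018, Chapters 4 and 7), and for (F3) see Devroye et al. (1996).

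**(F1)** A ball of radius $r$ in a complex normed space of dimension $D$ has entropy at most $2D\log(1+2r/\epsilon)$. Its entropy is zero if $\epsilon\ge r$.

**(F2)** For a bounded set $K$ in a real Euclidean space, let $w(K)=\mathbb E\sup_{y\in K}\langle G,y\rangle$, with $G$ standard Gaussian. Then $w(\operatorname{conv}K)=w(K)$, and $\epsilon^2\mathcal E(\epsilon,K)\le Cw(K)^2$ (Sudakov). If a map $\Psi$ into a Euclidean space is $b$-Lipschitz on $K$, then $w(\Psi(K))\le b\,w(K)$ (Sudakov–Fernique).

**(F3)** A minimizer $\hat g$ of the training error over a finite family $\mathcal G$ satisfies
$$\mathbb EL(\hat g)\le\min_{g\in\mathcal G}L(g)+\sqrt{2\log(2\#\mathcal G)/n}.\tag{5}$$
If $g=\arg\max_j\tilde q_j$ for real functions $\tilde q_j$, then
$$L(g)-L^*=\int\Big(\max_jq_j-q_g\Big)dP_1\le\sum_j\|q_j-\tilde q_j\|_1.\tag{6}$$

### Proof of Lemma 1

(a) Partition $S$ into at most $C2^j$ Borel cells of diameter at most $C2^{-j/d}$. Use cubes in (S1), and the Voronoi cells of a maximal separated set in (S2). Piecewise polynomials of degree less than $\beta$, or piecewise constants in (S2), give the required approximation. Replacing the $j$th space by the sum of the first $j+1$ makes the spaces nested.

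(b) Let $f_j\in E_j$ be the approximations from (a), and let $f_{-1}=0$. Then $f_j-f_{j-1}$ lies in the ball of radius $C2^{-sj}$ of $E_j$. For $j\le h$, cover this ball with accuracy $H^{-s}2^{j-h}$. By (F1) the total entropy is at most $C\sum_{j\le h}2^j(1+h-j)\le CH$. The total error, including $\|f-f_h\|_\infty$, is at most $CH^{-s}$.

(c) If $r=ck^{-1/d}$ with $c$ small depending on $B$, then $B$ contains $k$ disjoint balls $B(\zeta_i,r)$. In (S1), choose them in the interior of the cube and take $c'r^\beta\Theta((\cdot-\zeta_i)/r)$, where $\Theta\ge0$ is a fixed smooth bump supported in the unit ball. In (S2), take $c'(r-\rho(\cdot,\zeta_i))_+^\beta$. For small $c'$ the first and third requirements hold, and the squares have integrals at least $c_Bk^{-1-2s}$. Multiply each function by a factor in $(0,1]$ to obtain equality. ∎

### Proof of Theorem 1

We use Proposition 1, which is proved independently below. Let $I$ be the integral in the statement. Since $\|p_\lambda\|_1=1=\sum_j\|q_j\|_1$, the mass of $\pi$ is at least one. Hence $I\ge\epsilon_n$. Put
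$$T=\{\lambda:e^{A\kappa(\lambda)}\epsilon_n\le1\},\qquad t=\int_Te^{A\kappa}\,d\pi,$$
so that $I=t\epsilon_n+\pi(T^c)$. If $t=0$, then $I\ge1$ and there is nothing to prove.

If $t>0$, then $t^{-1}\int_Tp_\lambda\,d\pi_j\in\mathcal K$, because $\mathcal K$ is closed, convex and contains $0$. Choose a center $f_j$ within $\epsilon_n$ of this function. Since $q_j$ is real,
$$\sum_j\|q_j-t\operatorname{Re}f_j\|_1\le\pi(T^c)+(M+1)t\epsilon_n\le(M+1)I.$$
The classifier $\arg\max_jt\operatorname{Re}f_j$ does not depend on $t$, so it belongs to $\mathcal G_n$. By (6), its excess error is at most $(M+1)I$.

Proposition 1 gives $\log(2\#\mathcal G_n)\le C\epsilon_n^{-1/s}=Cn\epsilon_n^2$. The last term of (5) is therefore at most $C\epsilon_n\le CI$. ∎

### Proof of Theorem 2

In $\mathcal C(N,\delta)$ we have $\|\Lambda\|_\beta\le N'$ and $\min\Lambda\ge\delta N'$, so $\kappa(\Lambda)\le C(N')^a$. The upper bound follows from Theorem 1 and stochastic domination.

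For the lower bound, write $\mathcal R_n=\mathcal R_n(N,\delta)$. In Steps 1–5 we prove that, for some constant $c_*>0$ and all $t\ge1$,
$$\mathcal R_n\ge c\,\mathbb P(N\ge t)\min\{1,e^{2c_*t^a}\epsilon_n\}.\tag{7}$$
One part of the pattern will spell a codeword. Another part will carry the label, in a way that must be learned separately for each codeword. The argument combines the Varshamov–Gilbert bound with a hypercube prior in the style of Assouad (see Tsybakov, 2009).

Fix open balls $S_1,S_2$ at positive distance from each other. If $\delta=0$, choose $\chi\ge0$ with $\|\chi\|_\beta\le1/2$, equal to $0$ on $S_1$ and to a constant $c_1\in(0,1/2]$ on $S_2$. If $\delta>0$, let $\chi\equiv c_1=1/2$.

**Step 1: the code.** Let $H=\lfloor c_2t^a\rfloor$, with $c_2$ small, and suppose first that $H\ge1$. Take $\varphi_1,\dots,\varphi_H$ in $S_1$ from Lemma 1(c). For $\omega\in\{0,1\}^H$, put
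$$F_\omega=\chi+\tfrac14\sum_i\omega_i\varphi_i.$$
In both cases,
$$\int\big(\sqrt{\chi+\varphi_i/4}-\sqrt\chi\big)^2d\nu\ge cH^{-1/a}.$$
Indeed, if $\delta=0$ the integrand is $\varphi_i/4\ge H^s\varphi_i^2/4$, and $1/a=1+s$. If $\delta>0$ it is at least $\varphi_i^2/64$, and $1/a=1+2s$.

Consider a Poisson process of intensity $tF_\omega$, restricted to $\{\varphi_i>0\}$. By (3), its laws for $\omega_i=0$ and $\omega_i=1$ have affinity at most $\exp(-ctH^{-1/a})$. This is at most $1/32$ if $c_2$ is small. The likelihood ratio test then recovers each bit with error probability at most $1/32$. By Markov's inequality, fewer than $H/8$ bits are wrong with probability at least $3/4$.

By Hoeffding's inequality, a Hamming ball of radius $H/4$ has at most $2^He^{-H/8}$ elements. Greedy selection therefore gives $\Omega\subset\{0,1\}^H$ with $\#\Omega\ge e^{H/8}$ and mutual distances at least $H/4$. Let $\hat\omega$ be the codeword nearest to the estimated bits. It depends only on the points in $S_1$, and it is correct with probability at least $3/4$ for each $\omega\in\Omega$.

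If $H=0$, let $\Omega$ have one element, with $F_\omega=\chi$. In all cases $\#\Omega\ge ce^{ct^a}$.

**Step 2: the populations.** Let $k\ge1$, to be chosen in Step 5, and take $\varphi'_1,\dots,\varphi'_k$ in $S_2$ from Lemma 1(c). For $\sigma\in\{-1,1\}^{\Omega\times\{1,\dots,k\}}$, put
$$u_\omega=\tfrac12\sum_i\sigma_{\omega,i}\varphi_i'.$$
Let $Y$ be uniform on $\{0,1\}$. Independently, declare the observation *active* with probability $q=\mathbb P(N\ge t)$. An inactive observation has $N'=1$ and $F\equiv1$. An active observation receives an independent uniform codeword $\omega\in\Omega$ and has
$$N'=t,\qquad F=F_\omega+(2Y-1)c_1u_\omega.$$
Then $\|F\|_\beta\le\frac12+\frac14+\frac14$ and $F\ge\delta$. These populations belong to $\mathcal C(N,\delta)$ for every $\sigma$.

Let $\mu=c_1t\,\nu|_{S_2}$, and let $P''$ be the Poisson law with mean measure $\mu$. Norms in Steps 3 and 4 refer to $P''$. Put
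$$v=\int(\varphi_i'/2)^2d\mu=c_3tk^{-1-2s},\qquad\Delta^2=kv=\int u_\omega^2\,d\mu.$$
Our choice of $k$ will ensure $\Delta\le1$.

Split a pattern into its parts $x'$ outside $S_2$ and $x''$ inside $S_2$. Let $P'_\omega$ be the law of $x'$ for an active observation with codeword $\omega$, and let $D_\omega=\ell_{u_\omega}-\ell_{-u_\omega}$. The laws $Q_0,Q_1$ of the two classes satisfy
$$Q_1-Q_0=\frac q{\#\Omega}\sum_\omega P'_\omega\otimes(D_\omega P'').\tag{8}$$
Every classifier has $L(g)\ge\frac12-\frac12(Q_1-Q_0)\{g=1\}$, with equality if it takes only the values $0$ and $1$. Hence, for every measurable $G\subset S^\infty$,
$$2\big(L(g)-L^*\big)\ge(Q_1-Q_0)(G)-(Q_1-Q_0)\{g=1\}.\tag{9}$$

**Step 3: what can be achieved knowing $\sigma$.** Fix $\omega$ and drop it from the notation. Let $W=\sum_{\xi\in x''}u(\xi)-\int u\,d\mu$. Its mean under $\ell_{\pm u}P''$ is $\pm\Delta^2$. Since $t\ge1$, we have $\|u\|_\infty^2\le k^{-2s}\le\Delta^2/c_3$, and so
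$$\|W\|_4^4=3\Delta^4+\int u^4d\mu\le C\Delta^4.$$
By (2), $\|D\|_2^2=4\sinh\Delta^2\le5\Delta^2$. Hölder's inequality gives
$$2\Delta^2=\int WD\,dP''\le\|W\|_4\,\|D\|_1^{1/2}\,\|D\|_2^{1/2}.$$
Therefore $\|D\|_1\ge c\Delta$.

Take $G=\{D_{\hat\omega(x')}(x'')>0\}$. The function $D_\omega$ has mean zero. Its integral over $\{D_\omega>0\}$ is therefore $\frac12\|D_\omega\|_1$, and its integral over any set is at least $-\frac12\|D_\omega\|_1$. Decoding is correct with probability at least $3/4$, so (8) yields
$$(Q_1-Q_0)(G)\ge\frac q{\#\Omega}\sum_\omega\frac14\|D_\omega\|_1\ge c_4\,q\Delta.\tag{10}$$

**Step 4: what can be achieved from the sample.** Give $\sigma$ the uniform prior. Let $\mathcal D$ consist of the training sample, together with the activity indicators and codewords of its members. The $\varphi_i'$ are carried by disjoint sets, so the likelihood of $\mathcal D$ factorizes over the pairs $(\omega,i)$. The signs are therefore independent given $\mathcal D$.

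Fix $\omega$, and put $b_i=\mathbb E(\sigma_{\omega,i}\mid\mathcal D)$ and $\bar D_\omega=\mathbb E(D_\omega\mid\mathcal D)$. Condition on the labels, indicators and codewords, and let $n_\omega$ be the number of active observations with codeword $\omega$. Let $f_+,f_-$ be the two possible joint densities of their restrictions to $\{\varphi_i'>0\}$. By (3) and the inequality $(\sqrt{1+y}-\sqrt{1-y})^2\le2y^2$, their affinity is at least $e^{-n_\omega v}$. Since $b_i=(f_+-f_-)/(f_++f_-)$, the conditional mean of $b_i^2$ is
$$\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le2n_\omega v.$$
Thus $\mathbb Eb_i^2\le2nv/\#\Omega$.

Apply (2) to two independent draws from the posterior. This gives
$$\|\bar D_\omega\|_2^2=2\prod_i(\cosh v+b_i^2\sinh v)-2\prod_i(\cosh v-b_i^2\sinh v)\le4ve^{kv}\sum_ib_i^2.$$
The inequality follows by telescoping, because each factor lies in $[0,e^v]$ and $\sinh v\le ve^v$. As $kv=\Delta^2\le1$, we obtain $\mathbb E\|\bar D_\omega\|_1\le5\Delta\sqrt{nv/\#\Omega}$. Any rule $g_n$ is determined by $\mathcal D$. Conditioning on $\mathcal D$ in (8) therefore shows that
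$$\mathbb E\,(Q_1-Q_0)\{g_n=1\}\le5q\Delta\sqrt{nv/\#\Omega}.\tag{11}$$

**Step 5: the choice of $k$.** Let
$$k=\Big\lceil B\max\big\{t^{1/(2s)},\ (nt/\#\Omega)^{1/(1+2s)}\big\}\Big\rceil.$$
For a large enough constant $B\ge1$, we have $\Delta\le1$ and $5\sqrt{nv/\#\Omega}\le c_4/2$. By (9), (10) and (11), the excess risk of any rule, averaged over $\sigma$, is at least $c_4q\Delta/4$. Moreover, since $t\ge1$,
$$\Delta=\sqrt{c_3t}\;k^{-s}\ge c\min\{1,(\#\Omega)^{s/(1+2s)}\epsilon_n\}.$$
Together with $\#\Omega\ge ce^{ct^a}$, this proves (7).

**Step 6: summation over sizes.** By (7), for every integer $l\ge1$,
$$\mathbb P(N^a\ge l)\le C\mathcal R_n\big(1+e^{-2c_*l}/\epsilon_n\big).$$
Let $l_0$ be the least $l\ge1$ with $e^{c_*l}\epsilon_n\ge1$. Then
$$\begin{aligned}\mathbb E\min\{1,e^{c_*N^a}\epsilon_n\}&\le\mathbb P(N^a\ge l_0)+\sum_{1\le l<l_0}e^{c_*(l+1)}\epsilon_n\,\mathbb P(N^a\ge l)\\&\le C\mathcal R_n\Big(1+\sum_{1\le l<l_0}\big(e^{c_*l}\epsilon_n+e^{-c_*l}\big)\Big)\le C\mathcal R_n.\end{aligned}$$
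This is the lower bound. ∎

### Proof of Corollaries 1 and 2

For Corollary 1, take $\epsilon_0$ smaller than one and smaller than the constant $c$ of Theorem 2. Then solve both inequalities of that theorem for $n=\epsilon_n^{-2-d/\beta}$.

For Corollary 2, Theorem 2 gives
$$c\,\mathbb P\Big(N^a\ge\frac{\log(1/\epsilon_n)}{c}\Big)\le\mathcal R_n\le C\sqrt{\epsilon_n}+C\,\mathbb P\Big(N^a\ge\frac{\log(1/\epsilon_n)}{2C}\Big).$$
Since $\log(1/\epsilon_n)$ is a constant multiple of $\log n$, this proves (i), (iv) and the case $\gamma<a$ of (iii). Dividing the inequalities of Theorem 2 by $\epsilon_n$ and using monotone convergence proves (ii). The case $\gamma>a$ of (iii) follows from (ii). ∎

### Proof of Proposition 1

We need a familiar rule for adding entropies (compare Carl, 1981).

**Lemma 2.** *Let $K_i$ be countably many subsets of a Banach space, with $\sum_i\sup_{y\in K_i}\|y\|<\infty$, and let $K\subset\sum_iK_i$. If $\epsilon_i>0$ and $\sum_i\epsilon_i<\epsilon$, then $\mathcal E(\epsilon,K)\le\sum_i\mathcal E(\epsilon_i,K_i)$. Consequently, for $p>0$,*
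$$[K]_p^{1/(1+p)}\le\sum_i[K_i]_p^{1/(1+p)}.$$

*Proof.* Discard a tail of the sum whose radius is less than $\epsilon-\sum\epsilon_i$, and add the centers of coverings of the remaining sets. This proves the first claim. For the second, take numbers $b_i>[K_i]_p$ with $b=\sum b_i^{1/(1+p)}<\infty$, and put $\epsilon_i=\epsilon'b_i^{1/(1+p)}/b$ for some $\epsilon'<\epsilon$. Then $\mathcal E(\epsilon,K)\le b^{1+p}(\epsilon')^{-p}$. Let $\epsilon'\uparrow\epsilon$ and $b_i\downarrow[K_i]_p$. ∎

For $H=2^h$, $h\ge0$, let $\mathcal M_h=\operatorname{aco}\{p_\lambda:\kappa(\lambda)\le H\}$. It suffices to prove that
$$[\mathcal M_h]_{1/s}\le e^{C_1H}.\tag{12}$$
Indeed, $\mathcal K$ lies in the closure of $\mathcal M_0+\sum_{h\ge1}e^{-A2^{h-1}}\mathcal M_h$. With $A=2s(C_1+1)$, the summand of index $h\ge1$ has $[\,\cdot\,]_{1/s}\le e^{-2^h}$. Lemma 2 then gives $[\mathcal K]_{1/s}\le C$.

**The cells.** Suppose that $\kappa(\lambda)\le H$. Then either $\|\lambda\|_\beta\le H^{1+s}$ or $\min|\lambda|\ge\|\lambda\|_\beta^2H^{-1-2s}$. In both cases $\|\lambda\|_\beta\le H^{1+2s}$.

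Put $R_i=2^iH^{1+s}$ for $0\le i\le\lceil sh\rceil$. Divide $\{\kappa\le H\}$ into shell $0$, where $\|\lambda\|_\beta\le R_0$, and shells $i\ge1$, where $R_i/2<\|\lambda\|_\beta\le R_i$. For shell $i$, put
$$b=R_iH^{-s},\qquad m=b^2/(4H).$$
If $i\ge1$, every member of the shell satisfies $|\lambda|\ge m$. If $i=0$, then $m=b/4$.

By Lemma 1(b), each shell splits into at most $e^{CH}$ cells of supremum norm diameter at most $Cb$. Pick a member of a cell, and replace its value by $m$ wherever its modulus is less than $m$. This changes nothing if $i\ge1$. The result is a bounded Borel function $\lambda_0$ such that, for every $\lambda$ in the cell,
$$|\lambda_0|\ge m,\qquad\|\lambda-\lambda_0\|_\infty\le Cb.$$

**One cell.** Let $d\mu=|\lambda_0|\,d\nu$ and $u=\lambda/\lambda_0-1$. For bounded $f$,
$$\|f/\lambda_0\|^2_{L^2(\mu)}\le\|f\|_\infty^2/m=4H\|f\|_\infty^2/b^2.$$
In particular, $\|u\|^2\le CH$. Let $W_j\subset L^2(\mu)$ be the span of the constants and $E_{h+j}/\lambda_0$. These spaces are nested, and $\dim W_j\le CH2^j$. By Lemma 1(a), $\lambda$ is within $Cb2^{-sj}$ of $E_{h+j}$ in supremum norm. Hence
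$$\operatorname{dist}(u,W_j)^2\le CH4^{-sj}.$$
Put $V_0=W_0$ and $V_j=W_j\ominus W_{j-1}$. By these bounds and (2), Proposition 2 applies with $H$ replaced by a constant integer multiple of $H$. So the absolutely convex hull of the $\ell_u$ has $[\,\cdot\,]_{1/s}\le e^{CH}$ in $L^2(P_{|\lambda_0|})$.

Directly from the definitions,
$$p_\lambda=\exp\Big(\int\big(1+u-|1+u|\big)d\mu\Big)\,p_{\lambda_0}\,\ell_u.$$
The exponential has modulus at most one. Multiplication by $p_{\lambda_0}$ is a contraction from $L^2(P_{|\lambda_0|})$ to $L^1(P_1)$. Thus the absolutely convex hull of the $p_\lambda$ from one cell has $[\,\cdot\,]_{1/s}\le e^{CH}$.

The set $\mathcal M_h$ is contained in the sum of at most $e^{CH}$ such hulls. Lemma 2 gives (12). ∎

### Proof of Proposition 2

In this proof all constants depend only on $s$. Put $D_j=H2^j$ and $r_j=\sqrt H\,2^{-sj}$.

**Step 1: blocks.** Let $\mathbf m=(m_0,m_1,\dots)$ range over the finitely supported sequences of nonnegative integers. Write $|\mathbf m|=\sum m_j$ and $\langle\mathbf m\rangle=\sum jm_j$. Define
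$$e_{\mathbf m}(u)=\bigotimes_j\frac{u_j^{\otimes m_j}}{\sqrt{m_j!}}\ \in\ \bigotimes_j\operatorname{Sym}^{m_j}V_j,\qquad e(u)=\bigoplus_{\mathbf m}e_{\mathbf m}(u).$$
This is the usual Fock space construction, and
$$\langle e(u),e(v)\rangle=\sum_{\mathbf m}\prod_j\frac{\langle u_j,v_j\rangle^{m_j}}{m_j!}=e^{\langle u,v\rangle}.$$
So $e(u)\mapsto\ell_u$ extends to a linear isometry between the closed spans. Centers of coverings can be projected onto these spans, so we may assume $\ell_u=e(u)$. We may also enlarge $\mathcal U$ to all $u$ with $\|u_j\|\le r_j$ for every $j$.

The set to be covered lies in $\sum_{\mathbf m}K_{\mathbf m}$, where $K_{\mathbf m}=\operatorname{aco}e_{\mathbf m}(\mathcal U)$. The dimension and radius of $K_{\mathbf m}$ are at most
$$D_{\mathbf m}=\prod_j\binom{D_j+m_j-1}{m_j},\qquad r_{\mathbf m}=\prod_j\frac{r_j^{m_j}}{\sqrt{m_j!}}.$$

**Step 2: dimensions and radii.** Fix $0<\tau<s$ and $B>1$, to be chosen in terms of $s$. Let $z_j=2^{-1-(1+\tau)j}$ and $y_j=B^24^{(s-\tau)j}$. A term of a positive series is at most its sum, so
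$$D_{\mathbf m}\prod_jz_j^{m_j}\le\prod_j(1-z_j)^{-D_j}\le\exp\Big(H\sum_j2^{-\tau j}\Big),$$
$$r_{\mathbf m}^2\prod_jy_j^{m_j}\le\exp\Big(\sum_jy_jr_j^2\Big)=\exp\Big(B^2H\sum_j4^{-\tau j}\Big).$$
Therefore
$$D_{\mathbf m}\le e^{CH}2^{|\mathbf m|+(1+\tau)\langle\mathbf m\rangle},\qquad r_{\mathbf m}\le e^{CH}B^{-|\mathbf m|}2^{-(s-\tau)\langle\mathbf m\rangle}.\tag{13}$$
In particular $\sum_{\mathbf m}r_{\mathbf m}<\infty$, which justifies the uses of Lemma 2 below.

**Step 3: one block.** Let $\mathbf m\ne0$, and let $J$ be the largest index with $m_J>0$. By (F1),
$$\mathcal E(\epsilon,K_{\mathbf m})\le2D_{\mathbf m}\log(1+2r_{\mathbf m}/\epsilon).\tag{14}$$

For a second bound, consider the map $(x_0,\dots,x_J)\mapsto\bigotimes_jx_j^{\otimes m_j}$ on the product of the unit balls of $V_0,\dots,V_J$. Changing one tensor factor at a time shows that it is $|\mathbf m|$-Lipschitz. Its domain has Gaussian width at most $\sum_{j\le J}\sqrt{2D_j}\le5\sqrt{D_J}$. Its image is stable under multiplication by complex numbers of modulus at most one. So $K_{\mathbf m}$ is $r_{\mathbf m}$ times the convex hull of that image, and (F2) gives
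$$\mathcal E(\epsilon,K_{\mathbf m})\le C|\mathbf m|^2D_J\,(r_{\mathbf m}/\epsilon)^2.\tag{15}$$

Set
$$\theta=\frac1{4(1+s)},\qquad p_\pm=\frac{1\pm\theta/2}{s},$$
and let $p\in\{p_-,p_+\}$. Then $p>2\theta$, so $\log(1+2y)\le Cy^{(p-2\theta)/(1-\theta)}$ for $y\ge1$. The entropy of $K_{\mathbf m}$ vanishes for $\epsilon\ge r_{\mathbf m}$. For smaller $\epsilon$, take the geometric mean of (14) and (15) with weights $1-\theta$ and $\theta$. This gives
$$[K_{\mathbf m}]_p\le C\,D_{\mathbf m}^{1-\theta}\big(|\mathbf m|^2D_J\big)^\theta\,r_{\mathbf m}^p.$$

Let $\mathbf k$ be obtained from $\mathbf m$ by lowering $m_J$ by one. Then
$$D_{\mathbf m}=\frac{D_J+k_J}{k_J+1}D_{\mathbf k}\le D_JD_{\mathbf k},\qquad r_{\mathbf m}\le r_Jr_{\mathbf k},\qquad|\mathbf m|\le2^{|\mathbf k|}.$$
Apply (13) to $\mathbf k$, and use $D_Jr_J^p=H^{1+p/2}2^{J(1-sp)}$. We obtain
$$[K_{\mathbf m}]_p\le e^{CH}\,2^{J(1-sp)}\,(8B^{-p})^{|\mathbf k|}\,2^{-\{p(s-\tau)-(1+\tau)(1-\theta)\}\langle\mathbf k\rangle}.$$
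At $\tau=0$ the quantity in braces is at least $\theta/2$. Choose $\tau$ so small that it is at least $\theta/4$ for both values of $p$. Choose $B$ so large that $8B^{-p_-}\le1/2$. Then
$$[K_{\mathbf m}]_p\le e^{CH}\,2^{J(1-sp)}\,2^{-|\mathbf k|-\theta\langle\mathbf k\rangle/4}.\tag{16}$$

**Step 4: blocks with the same largest index.** Let $K^J$ be the sum of the $K_{\mathbf m}$ whose largest index is $J$. For fixed $J$, the map $\mathbf m\mapsto\mathbf k$ is injective. Moreover,
$$\sum_{\mathbf k}2^{-(|\mathbf k|+\theta\langle\mathbf k\rangle/4)/(1+p)}=\prod_{j\ge0}\Big(1-2^{-(1+\theta j/4)/(1+p)}\Big)^{-1}<\infty.$$
Lemma 2 and (16) give
$$[K^J]_p\le e^{CH}2^{J(1-sp)},\qquad p\in\{p_-,p_+\}.\tag{17}$$

**Step 5: the sum over $J$.** Given $\epsilon>0$, define the real number $J_0$ by $\epsilon=2^{-sJ_0}$. Put
$$\eta_J=c\,\epsilon\,2^{-\theta|J-J_0|/(4p_+)},$$
with $c$ so small that $\sum_J\eta_J<\epsilon$. Use (17) with $p=p_-$ when $J\le J_0$, and with $p=p_+$ when $J>J_0$. In both cases,
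$$2^{J(1-sp)}\epsilon^{-p}=\epsilon^{-1/s}\,2^{-\theta|J-J_0|/2}.$$
Hence
$$\mathcal E(\eta_J,K^J)\le e^{CH}\epsilon^{-1/s}\,2^{-\theta|J-J_0|/4}.$$
Summing over $J$ with Lemma 2 gives $[\sum_JK^J]_{1/s}\le e^{CH}$. The remaining block, $\mathbf m=0$, is the unit disc of $\mathbb C$, for which $[\,\cdot\,]_{1/s}\le C$ by (F1). A last application of Lemma 2 completes the proof. ∎

### Proof of Proposition 3

In this proof constants may depend on the potentials. Fix a class. By Fernique's theorem, $\mathbb E\exp(b\|Z\|_\beta^2)<\infty$ for some $b>0$ (see Ledoux and Talagrand, 1991, Chapter 3). It follows that $\xi\mapsto\psi(\xi,\xi)=\mathbb EZ(\xi)^2$ has finite Hölder norm. So does
$$z(\xi)=\exp\big(-\Phi(\xi)+\psi(\xi,\xi)/2\big).$$

Put $\Lambda=ze^{\mathrm iZ}$. The formula for the Gaussian characteristic function and the identity $|\Lambda|=z$ give
$$e^{-U(x)}=\mathbb E\prod_{\xi\in x}\Lambda(\xi)=e^{\int z\,d\nu-1}\;\mathbb E\,p_\Lambda(x).$$
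The normalizing constant $\int e^{-U}dP_1$ is at least $P_1\{\emptyset\}=e^{-1}$. The density of the class is therefore $\int p_\lambda\,d\pi'(\lambda)$, where $\pi'$ is the law of $\Lambda$ multiplied by a constant not exceeding $e^{\int z\,d\nu}$.

By the chain and product rules, $\|\Lambda\|_\beta\le C(1+\|Z\|_\beta)^{\lceil\beta\rceil}$. Hence
$$\kappa(\Lambda)\le C(1+\|Z\|_\beta)^{\lceil\beta\rceil d/(\beta+d)}.$$
The exponent is less than $2$ when $\beta\le2$ or $d\le2$. Thus $\int e^{A\kappa}d\pi'<\infty$. Weighting these measures by the class probabilities gives a representation $\pi$ of $(X,Y)$ with $\int e^{A\kappa}d\pi<\infty$. Theorem 1 completes the proof. ∎
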